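# Variance-Based Allocation in Multi-Armed Bandits: Which Distributions Behave Like the Gaussian?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study strategies that estimate the means of several distributions and choose where to sample by looking only at empirical variances. For a Gaussian arm this adaptivity is free: the empirical mean is independent of the whole sequence of empirical variances, so its squared error is $\sigma^2\mathbb E[1/T]$ when it receives $T$ samples. Carpentier et al. asked which other distributions behave in this way. We give a complete answer at leading order, assuming only a finite variance. The property holds for all variance-based strategies if and only if the distribution is symmetric and a random shift by $\pm h$ moves it by $o(h)$ in Hellinger distance. The same condition decides whether the optimal static allocation can be beaten. With finite Fisher information and a moment of order above two, the usual confidence intervals obey an all-or-nothing law. For symmetric arms they are valid as soon as the sample sizes diverge, with no stability condition. For any asymmetric arm their coverage can be driven to zero. Finally, we compute exactly how much of the error of the empirical mean the empirical variances reveal.

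**Keywords:** Bandit Theory, Active Learning, Adaptive Inference

## 1. Introduction

Consider a laboratory that must measure several quantities with a limited number of runs. Some measurements are noisier than others, so it monitors the spread of each series and gives more runs to the noisy ones. It never looks at the averages while doing so. At the end it reports each average with the usual error bar, as if the number of runs had been fixed in advance. Whether this is legitimate depends on how much the observed spreads reveal about the errors of the averages.

This question is central to active learning in multi-armed bandits, introduced by Antos et al. [2]. A learner divides $n$ pulls among $K$ arms so as to minimize the largest mean squared error of the empirical means. The algorithms GAFS-MAX [2], CH-AS and B-AS [6] all use the data only through the empirical variances. Carpentier et al. [6, Lemma 3] showed that if arm $k$ is Gaussian and is pulled $T_{k,n}$ times, then its loss is

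$$L_{k,n}=\sigma_k^2\,\mathbb E[1/T_{k,n}].\tag{1}$$

Their proof applies to every variance-based algorithm, and (1) is the reason for their improved Gaussian regret bound. They observed that Rademacher arms behave differently and attributed this to the correlation between the empirical mean and variance. They left open which distributions share the Gaussian behavior. Later work [3, 4, 21] measures performance directly by $\sigma_k^2/T_{k,n}$, a quantity that represents the estimation error only when something like (1) holds.

Earlier results are of three kinds. Exact independence of the empirical mean and variance characterizes the Gaussian [7, 12], and its use in sequential estimation goes back to Stein [19] and Robbins [15]. For other distributions, a normal limit is known when the sample size is *stable*, that is, asymptotically deterministic [1, 11]; see [16] for a recent directional version. For arbitrary sampling rules, Shin et al. [18] give risk bounds that lose constant or logarithmic factors. We know of no earlier result that gives (1), even asymptotically, for a non-Gaussian arm and all variance-based rules. Our contributions are the following.

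- We prove that (1) holds at leading order for all variance-based strategies if and only if the arm is *neutral*, meaning symmetric and smooth in an explicit Hellinger sense (Theorem 1). Laplace, logistic and Student arms are neutral. Uniform and triangular arms are not, although their empirical mean and variance are uncorrelated.
- We show that, among variance-based strategies that pull every arm linearly often, the optimal static allocation is unbeatable at leading order exactly when all arms are neutral (Theorem 2).
- For symmetric arms with finite Fisher information and a moment of order above two, we prove a central limit theorem that needs only $T_{k,n}\to\infty$. For every asymmetric arm, some strategy makes the normalized error diverge (Theorem 3).
- For every arm with finite Fisher information, we find the limiting law of the empirical mean given all the empirical variances (Theorem 4). This gives a shape-dependent lower bound on the loss, and a sharp threshold for when additional pulls can hurt (Corollary 1).

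These results concern the term of order $1/n$ in the loss, for the whole class of variance-based strategies. They do not address the lower-order regret of any particular algorithm.

## 2. Preliminaries

There are $K\ge2$ arms. Arm $k$ produces independent samples from a distribution $\nu_k$ with mean $\mu_k$ and variance $\sigma_k^2\in(0,\infty)$. After $n$ rounds it has been pulled $T_{k,n}$ times and has empirical mean $\hat\mu_{k,n}$. Following [2, 6], the losses and the regret are

$$L_{k,n}=\mathbb E\big[(\hat\mu_{k,n}-\mu_k)^2\big],\qquad L_n=\max_kL_{k,n},\qquad R_n=L_n-\frac{\Sigma}{n},\qquad \Sigma=\sum_k\sigma_k^2 .$$

Here $\Sigma/n$ is the loss of the optimal static allocation, up to rounding. We write $Z_{k,n}=\sqrt{T_{k,n}}\,(\hat\mu_{k,n}-\mu_k)/\sigma_k$.

A strategy is **variance-based** if it first pulls each arm twice, and then chooses each arm as a measurable function of an independent seed and of all the empirical variances computed so far. The function may depend on $n$ and may be tuned to the distributions. Identity (1) holds at this level of generality. A strategy is **linear** if $T_{k,n}\ge cn$ for some $c>0$ and all $k,n$. It is **exploring** if $T_{k,n}\to\infty$ in probability for every $k$.

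When we discuss a single arm we drop the index $k$. Let $\hat m_t$ and $\hat s_t^2$ be the empirical mean and the unbiased empirical variance of its first $t$ samples, and let

$$\mathcal F_t=\sigma(\hat s_2,\dots,\hat s_t),\qquad Z_t=\sqrt t\,(\hat m_t-\mu)/\sigma,\qquad V_t=\mathbb E[Z_t^2\mid\mathcal F_t].$$

We write $W_n\mid\mathcal H_n\Rightarrow\rho$ if $\mathbb E[\phi(W_n)\mid\mathcal H_n]\to\int\phi\,d\rho$ in probability for every bounded continuous $\phi$. Equivalently, along every subsequence and for all events $B_n\in\mathcal H_n$ with $\inf_n\mathbb P(B_n)>0$, the law of $W_n$ given $B_n$ converges to $\rho$.

The Hellinger distance is given by $H(\rho,\rho')^2=\int(\sqrt{d\rho}-\sqrt{d\rho'})^2$. A distribution has *finite Fisher information* if it has an absolutely continuous density $f$ whose score $\psi=-f'/f$ satisfies $I=\mathbb E[\psi(X)^2]<\infty$.

## 3. Distributions That Behave Like the Gaussian

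### 3.1 Neutral Distributions

For a distribution $\rho$, let $A_h\rho$ be the law of $X\pm h$, where $X\sim\rho$ and the sign is fair and independent of $X$.

**Definition.** A distribution $\nu$ is **neutral** if it is symmetric about its mean and

$$H(\nu,A_h\nu)=o(h)\qquad\text{as }h\to0.\tag{2}$$

Condition (2) says that $t$ samples cannot detect whether each of them has been moved by $\pm t^{-1/2}$. Such random translations have been studied in connection with the equivalence of product measures [14], following Shepp [17]. The condition forces $\nu$ to have a density, and it holds whenever the Fisher information is finite (Appendix B).

To see why it is relevant, note that each new empirical variance reveals $|X_{t+1}-\hat m_t|$. If $\nu$ is symmetric about $0$, this observation is distributed as the absolute value of a sample from $A_h\nu$, with $h=|\hat m_t|\approx t^{-1/2}$. So (2) says that the observations made between times $t$ and $2t$ carry almost no information on the size of the error.

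### 3.2 Characterization and Discussion

We first express the defect in (1) in terms of $V_t$.

**Lemma 1.** *Suppose a variance-based strategy always satisfies $T=T_{k,n}\ge t$, where $t\ge2$. Then*

$$\frac{L_{k,n}}{\sigma_k^2}=\frac1t+\sum_{s\ge t}\frac{\mathbb E\big[(1-(2+\frac1s)V_s)\,\mathbb I\{T>s\}\big]}{(s+1)^2}
=\mathbb E\Big[\frac1T\Big]-\sum_{s\ge t}\frac{2s+1}{s(s+1)^2}\,\mathbb E\big[(V_s-1)\,\mathbb I\{T>s\}\big].$$

*Proof.* See Appendix A.1. ∎

**Theorem 1.** *For any arm $k$, the following statements are equivalent.*

*(a) The distribution $\nu_k$ is neutral.*

*(b) $Z_t\mid\mathcal F_t\Rightarrow\mathcal N(0,1)$.*

*(c) There is a sequence $\varepsilon_t\to0$ such that, for every budget and every variance-based strategy with $T_{k,n}\ge t$,*
$$\Big|L_{k,n}-\sigma_k^2\,\mathbb E[1/T_{k,n}]\Big|\le\varepsilon_t\,\frac{\sigma_k^2}{t}.$$

*(d) $Z_{k,n}\Rightarrow\mathcal N(0,1)$ for every linear variance-based strategy.*

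*Proof.* Sufficiency of (a) is proved in Appendix B and necessity in Appendix C. The two are combined in Appendix C.2. ∎

**Remark 1.** Like (1), statement (c) needs no upper bound on the number of pulls. The sequence $\varepsilon_t$ depends only on the shape of $\nu_k$. It does not depend on its location or scale, on the other arms, or on the algorithm.

**Remark 2.** Correlation is not the right criterion. The empirical mean and variance are uncorrelated as soon as the third central moment vanishes. Theorem 1 requires full symmetry, together with a local condition that moments do not detect.

### 3.3 Optimality of the Static Allocation

The definition of the regret treats $\Sigma/n$ as the best possible loss. The next result says when this is correct.

**Theorem 2.** *If all arms are neutral, every linear variance-based strategy satisfies $\liminf_n nR_n\ge0$. If some arm is not neutral, there is a linear variance-based strategy with $\liminf_n nR_n<0$.*

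*Proof.* See Appendix C.2. ∎

**Remark.** The strategy in the second statement is tuned to the distributions, as the static allocation is. It pulls one arm slightly more when the empirical variances indicate that its mean is badly estimated. Such a strategy is not stable. By contrast, GAFS-MAX, CH-AS and B-AS are stable on a fixed problem, so the shape does not affect their leading term.

## 4. Arms with Finite Fisher Information

### 4.1 Confidence Intervals without Stability

A strategy that is not linear can wait through arbitrarily many time scales for an unusual event, so Theorem 1 does not control it. Finite Fisher information is enough to do so. Let $\mathcal V_n$ be generated by the seed and all the empirical variances observed up to round $n$. The allocation is $\mathcal V_n$-measurable.

**Theorem 3.** *(a) Suppose every arm is symmetric, has finite Fisher information, and has a finite moment of some order above two. Then every exploring variance-based strategy satisfies*
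$$(Z_{1,n},\dots,Z_{K,n})\mid\mathcal V_n\Rightarrow\mathcal N(0,\mathrm{Id}_K).$$

*(b) If $\nu_k$ is any asymmetric distribution with finite variance, some exploring variance-based strategy has $|Z_{k,n}|\to\infty$ in probability.*

*Proof.* See Appendices B.2 and C.2. ∎

**Remark.** The empirical variances are consistent under any exploring strategy. In case (a), the intervals $\hat\mu_{k,n}\pm z\,\hat\sigma_{k,n}/\sqrt{T_{k,n}}$ therefore have their nominal asymptotic coverage, jointly and conditionally on the allocation. In case (b), the coverage for arm $k$ tends to zero.

### 4.2 The Variance That Remains Hidden

For an asymmetric arm, the empirical variances reveal part of the error. We now compute that part.

**Theorem 4.** *Suppose $\nu$ has finite Fisher information $I$ and score $\psi$. The equation*
$$v+\mathbb E\Big[\Big(\mathbb E\big[X-\mu-v\psi(X)\,\big|\,|X-\mu|\big]\Big)^2\Big]=\sigma^2\tag{3}$$
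*has a unique positive solution $v$. It satisfies $1/I\le v\le\sigma^2$, and $v=\sigma^2$ if and only if $\nu$ is symmetric. With $b_t=\mathbb E[\hat m_t-\mu\mid\mathcal F_t]$,*
$$\sqrt t\,b_t\Rightarrow\mathcal N(0,\sigma^2-v),\qquad\sqrt t\,(\hat m_t-\mu-b_t)\mid\mathcal F_t\Rightarrow\mathcal N(0,v).$$

*Proof.* See Appendix D. ∎

**Remark.** Equation (3) has the form of the stationary Riccati equation of a Kalman–Bucy filter [10], which is what suggested it. The proof follows instead the idea of Basu's theorem [5]. It uses perturbations of the data that leave every empirical variance unchanged.

### 4.3 Loss Bounds and Discussion

**Corollary 1.** *Suppose all arms have finite Fisher information, and let $v_k$ solve (3) for arm $k$.*

*(a) Every linear variance-based strategy satisfies $\liminf_n nL_n\ge\sum_kv_k$.*

*(b) Let $\bar L_k(t)$ be the supremum of $L_{k,n}$ over all budgets and all variance-based strategies with $T_{k,n}\ge t$. Then $t\bar L_k(t)\to\sigma_k^2$ if and only if $v_k\ge\sigma_k^2/2$.*

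*Proof.* See Appendix D.3. ∎

**Remark.** The Gaussian analysis in [6] uses (1) to turn a lower bound on the number of pulls into an upper bound on the loss. By (b), this step remains valid at leading order exactly when at least half of the variance stays hidden.

## 5. Examples

*Smooth symmetric arms.* The Laplace and logistic distributions, Student distributions with more than two degrees of freedom, and symmetric finite Gaussian mixtures have finite Fisher information. They are neutral, and Theorem 3(a) applies to them.

*Discrete and skewed arms.* No Bernoulli, Rademacher or Gamma distribution is neutral. For Rademacher arms $V_t=Z_t^2$, by the calculation in [6, Section 5.2].

*Bounded arms.* The $\mathrm{Beta}(\alpha,\alpha)$ distribution is neutral if and only if $\alpha>2$. For $\alpha>2$ its Fisher information is finite. For $\alpha\le2$, the law $A_h\nu$ puts mass of order $h^\alpha$ outside $[0,1]$, which contradicts (2). For the same reasons, a sum of i.i.d. uniform variables is neutral exactly when it has at least three terms.

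*The threshold in Corollary 1.* If $\sigma^2I\le2$, then $v\ge\sigma^2/2$. If $|X-\mu|$ determines $X$, then (3) gives $v=1/I$. This is the case for a Bernoulli$(1/3)$ variable plus narrow, smooth, compactly supported noise, where $v/\sigma^2$ can be made arbitrarily small.

## 6. Conclusions and Open Questions

We identified the distributions for which allocation by empirical variances can be treated, at leading order, as if it were not adaptive. They are the symmetric distributions that satisfy (2). For the others the shape can affect the leading term of the loss, and under finite Fisher information its effect is measured by the solution of (3). Two questions remain.

- *Rates.* We give no rate for $\varepsilon_t$ in Theorem 1. It would be useful to have one under quantitative smoothness assumptions.
- *Rough arms.* When (2) fails, we show that information is revealed, but we do not identify the conditional law of the error. The triangular distribution, which lies on the boundary of (2), is a natural first case.

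## Appendix A. Basic Tools

### A.1 Notation and the Loss Identity

When we work with one arm we normalize it so that $\mu=0$ and $\sigma=1$. This does not change $\mathcal F_t$. Let $S_t=X_1+\dots+X_t$, $m_t=S_t/t$ and $\mathcal G_t=\sigma(X_1,\dots,X_t)$. For $t\ge2$ let $Y_t=X_t-m_{t-1}$. Then

$$m_t=m_{t-1}+\frac{Y_t}t,\qquad (t-1)\hat s_t^2=\sum_{s=2}^t\frac{s-1}{s}Y_s^2$$

(see [6, Lemma 8]), so $\mathcal F_t=\sigma(|Y_2|,\dots,|Y_t|)$.

Let $\mathcal E$ be generated by the seed and the samples of the other arms. Until the strategy asks for $X_{t+1}$, its run is determined by $\mathcal F_t\vee\mathcal E$. Hence the number of pulls $T$ is a stopping time for this filtration.

Throughout, $N$ is a standard normal variable and $C$ is a constant that may change from line to line. We abbreviate "uniformly integrable" to UI. The family $(Z_t^2)$ is UI by the central limit theorem, because $\mathbb EZ_t^2=1$.

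*Proof of Lemma 1.* We have $m_T^2=m_t^2+\sum_{s\ge t}\mathbb I\{T>s\}(m_{s+1}^2-m_s^2)$ and

$$\mathbb E[m_{s+1}^2-m_s^2\mid\mathcal G_s\vee\mathcal E]=\frac{1-(2+1/s)Z_s^2}{(s+1)^2}.$$

Conditioning on $\mathcal F_s\vee\mathcal E$ replaces $Z_s^2$ by $V_s$ and gives the first equality. The second follows from $1/T=1/t-\sum_{s\ge t}\mathbb I\{T>s\}/(s(s+1))$. ∎

### A.2 Hellinger Estimates

We use the standard facts that $H$ dominates total variation, that convolution contracts $H$, and that $H^2$ is convex. The first lemma is a discrete form of the bounds in [13, Chapter V].

**Lemma 2.** *Let $P$ and $Q$ be laws of a finite sequence, defined by successive conditional distributions. Let $H_s$ be the Hellinger distance between their $s$-th conditional distributions, as a function of the past. For $\varepsilon\in(0,1)$,*
$$\|P-Q\|_{TV}\le2\varepsilon+P\Big(\sum_sH_s^2>\varepsilon^2\Big).$$

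*Proof.* Let $Q'$ use the conditional distribution of $Q$ at step $s$ if $\sum_{i\le s}H_i^2\le\varepsilon^2$, and that of $P$ otherwise. Along every path, the product of the conditional affinities of $P$ and $Q'$ is at least $1-\varepsilon^2/2$. The affinity $\int\sqrt{dP\,dQ'}$ is an average of these products, so $\|P-Q'\|_{TV}\le\varepsilon$. The laws $Q$ and $Q'$ agree outside $B=\{\sum_sH_s^2>\varepsilon^2\}$. Hence $\|Q-Q'\|_{TV}\le Q'(B)\le P(B)+\varepsilon$. ∎

Define $\omega_\rho(h)=\sup_{|u|\le h}H(\rho,A_u\rho)$.

**Lemma 3.** *For every distribution $\rho$ and all $\lambda,h\ge0$, we have $\omega_\rho(\lambda h)\le8(1+\lambda)^3\omega_\rho(h)$.*

*Proof.* Note that $A_u^2\rho=(\rho+A_{2u}\rho)/2$ and that $|\sqrt a-\sqrt b|\le4|\sqrt a-\sqrt{(a+b)/2}|$. Therefore $H(\rho,A_{2u}\rho)\le4H(\rho,A_u^2\rho)\le8H(\rho,A_u\rho)$. Now iterate. ∎

### A.3 Linear Statistics

Let $\mathbb H$ be the space of $\Phi\in L^2([0,1]\times\mathbb R,\,du\otimes\nu)$ with $\mathbb E\Phi(u,X)=0$ for almost every $u$. Set

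$$\Delta_t(\Phi)=\sqrt t\sum_{s=1}^t\int_{(s-1)/t}^{s/t}\Phi(u,X_s)\,du .$$

The function $\Phi(u,x)=x$ gives $Z_t$. We have $\|\Delta_t(\Phi)\|_2\le\|\Phi\|$. Approximating $\Phi$ by step functions of $u$ shows that $\Delta_t(\Phi)\Rightarrow\mathcal N(0,\|\Phi\|^2)$, jointly for finitely many $\Phi$. In particular $\Delta_t(\Phi)^2$ is UI.

Call $\Phi$ **visible** if $\Delta_t(\Phi)-\mathbb E[\Delta_t(\Phi)\mid\mathcal F_t]\to0$ in $L^1$, or equivalently in $L^2$. Call it **hidden** if $\Delta_t(\Phi)\mid\mathcal F_t\Rightarrow\mathcal N(0,\|\Phi\|^2)$. Both properties pass to limits in $\mathbb H$.

**Lemma 4.** *Let $g$ be even, with $g,g',g''$ bounded and $\mathbb Eg(X)=0$. Put $\beta=\mathbb Eg'(X)$. For every $w\in L^2[0,1]$, the function*
$$\Phi(u,x)=w(u)g(x)-\beta x\int_u^1\frac{w(r)}r\,dr$$
*is visible.*

*Proof.* By Hardy's inequality, $\Phi$ depends continuously on $w$. We may therefore assume that $w$ is continuous and vanishes on some interval $[0,\varepsilon]$. Since $g$ is even, $U_t=t^{-1/2}\sum_{s=2}^tw(s/t)g(Y_s)$ is $\mathcal F_t$-measurable. Expand

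$$g(Y_s)=g(X_s)-\beta m_{s-1}-m_{s-1}\big(g'(X_s)-\beta\big)+O(m_{s-1}^2).$$

The third term is a martingale difference, and $\sum_{\varepsilon t<s\le t}\mathbb Em_{s-1}^2=O(1)$. So the last two terms contribute $O(t^{-1/2})$ to $U_t$ in $L^1$. In $\sum_sw(s/t)m_{s-1}$, the coefficient of $X_i$ is $\int_{i/t}^1w(r)\,dr/r+o(1)$, uniformly in $i$. Hence $U_t-\Delta_t(\Phi)\to0$ in $L^1$. ∎

## Appendix B. Neutrality Is Sufficient

### B.1 Finite Fisher Information

**Lemma 5.** *If $I<\infty$, then $\sum_{j\ge0}4^j\omega_\nu(2^{-j})^2<\infty$. In particular (2) holds.*

*Proof.* The function $F=\sqrt f$ has a derivative $F'\in L^2$. Let $M\in L^2$ be the Hardy–Littlewood maximal function of $F'$. Put

$$\alpha=\tfrac12\big(F(x+u)+F(x-u)\big),\qquad\beta=\tfrac12\big|F(x+u)-F(x-u)\big|\le\min(\alpha,|u|M).$$

The density of $A_u\nu$ is $\alpha^2+\beta^2$, and

$$\big|\sqrt{\alpha^2+\beta^2}-F\big|\le|\alpha-F|+\min(\beta,\beta^2/F)\le2|\alpha-F|+\min(F,u^2M^2/F).$$

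The Fourier transform of $\alpha-F$ is $(\cos u\lambda-1)\hat F(\lambda)$. Thus

$$\omega_\nu(h)^2\le C\int\min(1,h^4\lambda^4)|\hat F(\lambda)|^2d\lambda+C\int_{F>0}\min\big(1,h^4(M/F)^4\big)F^2dx.$$

Since $\sum_j4^j\min(1,16^{-j}y^4)\le Cy^2$, the series is at most $C\|F'\|_2^2+C\|M\|_2^2$. ∎

### B.2 A Conditional Central Limit Theorem

**Proposition 1.** *For each $n$, let $T\in\{2,\dots,n\}$ be $\mathcal F_n\vee\mathcal E$-measurable. Assume one of the following.*

*(i) $\nu$ is neutral and $T\ge cn$ for some $c>0$.*

*(ii) $\nu$ is symmetric, $I<\infty$, $\mathbb E|X|^{2p}<\infty$ for some $p>1$, and $T\to\infty$ in probability.*

*Then $Z_T\mid\mathcal F_n\vee\mathcal E\Rightarrow\mathcal N(0,1)$.*

*Proof.* In both cases $\nu$ is neutral. By (2) it is the total variation limit of the absolutely continuous laws $h^{-1}\int_0^hA_u\nu\,du$, so it has an even density $f$. Define

$$\kappa(m)=\int y^2|f(y+m)-f(y)|\,dy .\tag{4}$$

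Then $\kappa(m)\le2+m^2$, and $\kappa(m)\to0$ as $m\to0$ by continuity of translation in $L^1((1+y^2)dy)$. Hence $\mathbb E\kappa(m_s)\to0$.

**Step 1. Separating signs from magnitudes.** Given $\mathcal G_{s-1}$, the residual $Y_s$ has density $f(\cdot+m_{s-1})$. Given also $|Y_s|$, its sign has mean

$$\theta_s=\frac{f(|Y_s|+m_{s-1})-f(|Y_s|-m_{s-1})}{f(|Y_s|+m_{s-1})+f(|Y_s|-m_{s-1})},$$

with $0/0=0$. Write $X_s=\xi_s+\zeta_s$, where

$$\xi_s=Y_s-|Y_s|\theta_s,\qquad\zeta_s=m_{s-1}+|Y_s|\theta_s .$$

The $\zeta_s$ are martingale differences. Since $\theta_s^2\le|\theta_s|$,

$$\mathbb E\zeta_s^2\le\mathbb E[Y_s^2\theta_s^2]\le\mathbb E\kappa(m_{s-1}).\tag{5}$$

Let $t_n\ge1$ be integers with $t_n/T\to0$ in probability. We claim that the following limits hold in probability, where $s$ ranges over $t_n<s\le T$:

$$Z_T-\frac1{\sqrt T}\sum_s\xi_s\to0,\qquad\frac1T\sum_sY_s^2(1-\theta_s^2)\to1,\qquad\frac1T\max_sY_s^2\to0.\tag{6}$$

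The strong law gives $t^{-1}\sum_{s\le t}Y_s^2\to1$, and hence $t^{-1}\max_{s\le t}Y_s^2\to0$, almost surely. Also $S_{t_n}/\sqrt T\to0$ in probability. It remains to control the sums of $\zeta_s$ and of $Y_s^2\theta_s^2$.

In case (i), (5) and Doob's inequality give $\max_{t\le n}|\sum_{s\le t}\zeta_s|=o_P(\sqrt n)$ and $\sum_{s\le n}Y_s^2\theta_s^2=o_P(n)$.

In case (ii), Hölder's inequality and $\|f(\cdot+m)-f\|_1\le\sqrt I|m|$ give $\kappa(m)\le C(|m|^{1-1/p}+m^2)$. So $\sum_s\mathbb E\kappa(m_s)/s<\infty$. By (5), the series $\sum\zeta_s/\sqrt s$ and $\sum Y_s^2\theta_s^2/s$ converge almost surely. Kronecker's lemma gives $\sum_{s\le t}\zeta_s=o(\sqrt t)$ and $\sum_{s\le t}Y_s^2\theta_s^2=o(t)$ almost surely. This proves (6).

**Step 2. Making the magnitudes independent.** Define a law $Q_n$ for $X_1,\dots,X_n$, independent of $\mathcal E$, as follows. Up to time $t_n$ it agrees with $\mathbb P$. For $s>t_n$, draw $|Y_s|$ from the law of $|X|$, independently of the past, and then draw its sign with mean $\theta_s$.

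For $s>t_n$, the conditional distributions under $\mathbb P$ and $Q_n$ are at Hellinger distance $H(\nu,A_{m_{s-1}}\nu)$. We now choose $t_n$, with $t_n/T\to0$ in probability, so that

$$\sum_{t_n\le s<n}\omega_\nu(|m_s|)^2\to0\quad\text{in probability}.\tag{7}$$

In case (i), fix $\eta>0$. We have $\sum_{\eta n\le s<n}m_s^2=O_P(1)$ and $\max_{s\ge\eta n}|m_s|\to0$. So (2) gives (7) with $t_n=\lceil\eta n\rceil$. A diagonal argument gives (7) for some $t_n=o(n)$.

In case (ii), we use the theorem of Hsu and Robbins in the sharp form of Heyde [9]: the sum $\sum_s\mathbb P(|m_s|>x)$ is finite for $x>0$ and is asymptotic to $x^{-2}$ as $x\to0$. With Lemma 5 it gives

$$\mathbb E\sum_s\omega_\nu(|m_s|)^2\le2\sum_s\mathbb P(|m_s|>1)+\sum_{j\ge0}\omega_\nu(2^{-j})^2\sum_s\mathbb P(|m_s|>2^{-j-1})<\infty .$$

So any sequence $t_n\to\infty$ that grows slowly enough will do.

By (7) and Lemma 2, $\|\mathbb P-Q_n\|_{TV}\to0$. In particular, (6) also holds under $Q_n$.

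**Step 3. Conditioning on all the magnitudes.** Under $Q_n$, all magnitudes after time $t_n$ can be drawn first and their signs afterwards. Hence $(\xi_s)_{s>t_n}$ are martingale differences for the filtration $\mathcal G_s\vee\mathcal F_n\vee\mathcal E$. Their conditional variances are $Y_s^2(1-\theta_s^2)$, and $|\xi_s|\le2|Y_s|$. The variable $T$ and all the $|Y_s|$ are known at the start of this filtration.

Take $B_n\in\mathcal F_n\vee\mathcal E$ with $\inf_n\mathbb P(B_n)>0$. The martingale property and (6) persist under $Q_n(\cdot\mid B_n)$. The array $\xi_s\mathbb I\{t_n<s\le T\}/\sqrt T$ then has conditional variances whose sum tends to $1$, and it satisfies the conditional Lindeberg condition. By the martingale central limit theorem [8, Corollary 3.1], its sum converges to $\mathcal N(0,1)$. By (6) so does $Z_T$, under $Q_n(\cdot\mid B_n)$ and therefore under $\mathbb P(\cdot\mid B_n)$. ∎

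*Proof of Theorem 3(a).* For arm $k$, the $\sigma$-algebra $\mathcal F_n\vee\mathcal E$ contains $\mathcal V_n$ and determines $Z_{j,n}$ for every $j\ne k$. Apply Proposition 1(ii) to one arm at a time. For $B_n\in\mathcal V_n$ and bounded continuous $\phi_1,\dots,\phi_K$, this gives

$$\mathbb E\Big[\mathbb I_{B_n}\prod_k\phi_k(Z_{k,n})\Big]=\mathbb P(B_n)\prod_k\mathbb E\phi_k(N)+o(1).\qquad∎$$

## Appendix C. Neutrality Is Necessary

### C.1 Detecting the Error from the Empirical Variances

**Proposition 2.** *If $\mathbb E|V_t-1|\to0$, then $\nu$ is neutral.*

*Proof.* The hypothesis implies that

$$\mathbb E[(Z_t^2-1)G_t]\to0\quad\text{for all uniformly bounded }\mathcal F_t\text{-measurable }G_t.\tag{8}$$

**Step 1. Symmetry.** Apply Lemma 4 with $w=1$ and $g(x)=\cos\lambda x-\mathbb E\cos\lambda X$. Let $U_t=\mathbb E[\Delta_t(\Phi)\mid\mathcal F_t]$. Then $(U_t,Z_t)$ converges to a centered Gaussian pair $(U,Z)$. Since $\int_0^1\log(1/u)\,du=1$, its covariance is

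$$c(\lambda)=\mathbb E[Xg(X)-g'(X)]=y'(\lambda)+\lambda y(\lambda),\qquad y(\lambda)=\mathbb E\sin\lambda X.\tag{9}$$

If $c\equiv0$, then $y\equiv0$ because $y(0)=0$, and so $\nu$ is symmetric. Now (8) gives

$$0=\mathbb E[(Z^2-1)\cos U]=-c(\lambda)^2e^{-\operatorname{Var}(U)/2}$$

for every $\lambda$. Hence $\nu$ is symmetric. We assume from now on that (2) fails, and derive a contradiction.

**Step 2. Choice of a scale.** Let $\nu_h=\nu*\mathcal N(0,h^2)$ and $e(h)=\omega_{\nu_h}(h)$. Since $\nu_{2h}=\mathbb E[A_{\sqrt3hN}\,\nu_h]$, convexity and Lemma 3 give

$$H(\nu_h,\nu_{2h})\le Ce(h).\tag{10}$$

Suppose $e(h)=O(h)$. By (10), the laws $\nu_{2^{-j}h}$ form a Hellinger–Cauchy sequence, whose limit must be $\nu$. So $\nu$ has a density, and $H(\nu,\nu_h)\le C\sum_{j\ge1}e(2^{-j}h)$. If moreover $e(h)=o(h)$, then $H(\nu,A_h\nu)\le2H(\nu,\nu_h)+e(h)=o(h)$, which we have excluded.

Thus $\limsup_{h\to0}e(h)/h>0$. Take a sequence $h\to0$ that attains this limit superior. Replace each term $h$ by $h/2$ for as long as $e(h/2)>2e(h)$. This procedure stops because $e\le\sqrt2$, and it only increases $e(h)/h$. Along the resulting sequence, with $e=e(h)$ and some $c>0$,

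$$e\ge ch,\qquad e(h/2)\le2e,\qquad\text{and either }e/h\to\infty\text{ or }\nu\text{ has a density}.\tag{11}$$

**Step 3. A test function.** Choose $u_h\in[0,1]$ with $H(\nu_h,A_{hu_h}\nu_h)=e$. Let $f_0$ and $f_1$ be the densities of $\nu_h$ and $A_{hu_h}\nu_h$, and put $g_0=(f_1-f_0)/(f_1+f_0)$. This function is even, $|g_0|\le1$, and

$$e^2\le\int g_0(f_1-f_0)=\int g_0^2(f_1+f_0)\le2e^2.\tag{12}$$

Let $\rho_u=A_{hu}\nu_{h/2}$. By (10), (11) and Lemma 3, $H(\rho_u,\nu_h)\le C(1+|u|)^3e$. For any two laws $\rho,\rho'$,

$$\|g_0\|_{L^2(\rho)}\le\|g_0\|_{L^2(\rho')}+H(\rho,\rho'),\qquad\Big|\int g_0\,d(\rho-\rho')\Big|\le\big(\|g_0\|_{L^2(\rho)}+\|g_0\|_{L^2(\rho')}\big)H(\rho,\rho').$$

Together with (12), these inequalities give

$$\int g_0^2\,d\rho_u+\Big|\int g_0\,d(\rho_u-\nu_h)\Big|\le C(1+|u|)^6e^2.\tag{13}$$

Define

$$g(x)=\mathbb Eg_0(x+hN)-\int g_0\,d\nu_h,\qquad\Gamma_h(u)=e^{-2}\,\mathbb Eg(X-hu).$$

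Both functions are even, and $|g|\le2$. For any bounded even $\phi$, symmetry of $\nu$ gives $\mathbb E\phi(X-hu+hN)=\mathbb E\int\phi\,d\rho_{u+\sqrt3N/2}$. Apply this with $\phi=g_0$ and $\phi=g_0^2$, and use (13) and Jensen's inequality. Differentiating the Gaussian kernel to bound $\Gamma_h'$, we obtain

$$|\Gamma_h(u)|+|\Gamma_h'(u)|\le C(1+|u|)^6,\qquad\mathbb E[g(X-hu)^2]\le C(1+|u|)^6e^2.\tag{14}$$

Moreover $\Gamma_h(0)=0$, and $\Gamma_h(u_h)\ge1$ by (12). Along a subsequence, $\Gamma_h$ converges locally uniformly to an even continuous function $\Gamma$ of polynomial growth, with $\Gamma(0)=0$ and $\Gamma\not\equiv0$.

**Step 4. An observable statistic.** Fix $0<a<b$ and let $n=\lceil b/h^2\rceil$. Sums below run over $a/h^2\le s<n$. The statistic

$$U=\frac{h^2}{e^2}\sum_sg(Y_{s+1})$$

is $\mathcal F_n$-measurable.

A tilde marks quantities computed from the centered variables $\tilde X_i=X_i\mathbb I\{|X_i|\le\sqrt n\}$. Since $\mathbb P(|X|>\sqrt n)=o(1/n)$, the two samples coincide with probability tending to one. We have $\mathbb E\tilde X^4=o(n)$. By Bernstein's inequality, all moments of $\tilde S_s/\sqrt n$ and $\tilde m_s/h$ are bounded, uniformly for $a/h^2\le s\le n$. As $|g|\le2$ and $1/n=O(e^2)$, truncation changes $\Gamma_h$ by $o(1)$ uniformly and preserves the second bound in (14).

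By (14), the predictable part of $\tilde U$ is bounded in $L^2$. Its martingale part has variance at most $C(h/e)^4ne^2\le C$. So $\tilde U$ is bounded in $L^2$.

Apply (8) to $U$ clipped at $\pm L$. Since $Z_n^2$ and $\tilde Z_n^2$ are UI, the same limit holds for the truncated sample. Hölder's inequality then lets us send $L\to\infty$, and we obtain

$$\operatorname{Cov}(\tilde Z_n^2,\tilde U)\to0.\tag{15}$$

**Step 5. Computing the covariance.** Expanding the square gives

$$\operatorname{Cov}\big(\tilde S_n^2,g(\tilde Y_{s+1})\big)=\operatorname{Cov}\big(\tilde S_s^2,g(\tilde Y_{s+1})\big)+2\,\mathbb E\big[\tilde S_s\tilde X_{s+1}g(\tilde Y_{s+1})\big]+\operatorname{Cov}\big(\tilde X_{s+1}^2,g(\tilde Y_{s+1})\big).$$

We show that the last two terms are $o(ne^2)$, uniformly in $s$. Note that $\sqrt n\,e\le Cne^2$ by (11). By (14) and the Cauchy–Schwarz inequality, the third term is $o(\sqrt n\,e)$ and the second is $O(\sqrt n\,e)$. This suffices if $e/h\to\infty$.

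Otherwise $\nu$ has an even density $f$. Since $yg(y)f(y)$ is odd,

$$\mathbb E[Xg(X-m)]=m\,\mathbb Eg(X-m)+\int yg(y)\big(f(y+m)-f(y)\big)\,dy .$$

With $\kappa$ as in (4), the Cauchy–Schwarz inequality and (14) give

$$\big|\mathbb E[\tilde Xg(\tilde X-hu)]\big|\le C(1+|u|)^3\,e\,\Big(\|X-\tilde X\|_2+h|u|+\kappa(hu)^{1/2}\Big).$$

Take $u=\tilde m_s/h$ and use $\mathbb E\kappa(\tilde m_s)\to0$. The second term is then $o(\sqrt n\,e)$, as required.

The first term equals $e^2\operatorname{Cov}(\tilde S_s^2,\Gamma_h(\tilde m_s/h))+o(ne^2)$. When $sh^2\to r$, the pair $(\tilde Z_s,\tilde m_s/h)$ converges in law to $(N,N/\sqrt r)$, with all moments bounded. Therefore

$$\operatorname{Cov}(\tilde Z_n^2,\tilde U)\to\frac1b\int_a^br\,\mathbb E\big[(N^2-1)\Gamma(N/\sqrt r)\big]\,dr .$$

By (15), this integral vanishes for all $0<a<b$. Hence $z\frac d{dz}\mathbb E\Gamma(zN)=\mathbb E[(N^2-1)\Gamma(zN)]=0$ for all $z>0$, and so $\mathbb E\Gamma(zN)=\Gamma(0)=0$. Since $\Gamma$ is even, $\int_0^\infty\Gamma(x)e^{-\lambda x^2}dx=0$ for all $\lambda>0$. Uniqueness of Laplace transforms gives $\Gamma\equiv0$, which contradicts Step 3. ∎

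### C.2 Construction of the Strategies

*Proof of Theorems 1 and 2.*

**Step 1. Neutral arms.** Proposition 1(i) shows that (a) implies (b) and (d). Statement (b) and uniform integrability give $\mathbb E|V_t-1|\to0$. Lemma 1 then gives (c) with $\varepsilon_t=2\sup_{s\ge t}\mathbb E|V_s-1|$.

If all arms are neutral and the strategy is linear, (c) and Jensen's inequality give

$$L_n\ge\max_k\frac{\sigma_k^2}{\mathbb ET_{k,n}}-o(1/n)\ge\frac\Sigma n-o(1/n).$$

**Step 2. A non-neutral arm.** Suppose arm 1 is not neutral. We construct one strategy that violates (c) and (d) and has negative regret, which completes both proofs.

Let $B_t=\{V_t>1\}$. By Proposition 2 and $\mathbb EV_t=1$, there is $\delta>0$ such that $\delta_t=\mathbb E[(V_t-1)\mathbb I_{B_t}]\ge\delta$ for infinitely many $t$. Fix a small $\varepsilon>0$, and for such $t$ let $t'=t+\lfloor\varepsilon t\rfloor$. Pull arm 1 a total of $T=t'$ times on $B_t$ and $T=t$ times otherwise. Since $\mathbb E[S_{t'}^2\mid\mathcal F_t]=tV_t+t'-t$ for the normalized arm,

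$$\frac{L_{1,n}}{\sigma_1^2}=\mathbb E\Big[\frac1T\Big]-\Big(1-\frac{t^2}{t'^2}\Big)\frac{\delta_t}t,\qquad\mathbb EZ_T^2=1-\Big(1-\frac t{t'}\Big)\delta_t.\tag{16}$$

Let $\tau=\mathbb ET$ and $\ell=\sigma_1^2(1-\delta\varepsilon/2)/\tau$. Take the budget $n=\lceil\tau+(\Sigma-\sigma_1^2)/\ell\rceil$, and divide the remaining $n-T$ pulls among the other arms in proportion to their variances. We use this rule along a subsequence of distinct budgets, and the uniform allocation for all other budgets. For small $\varepsilon$ the strategy is linear.

The first equality in (16) contradicts (c). The second contradicts (d), because $Z_T^2\le Z_t^2+Z_{t'}^2$ is UI.

Each $T_{k,n}$ is within a factor $1\pm C\varepsilon$ of its mean, so $\mathbb E[1/T_{k,n}]\le(1+C\varepsilon^2)/\mathbb ET_{k,n}$. For $k\ne1$, the count $T_{k,n}$ is independent of the samples of arm $k$ and has mean $\sigma_k^2/\ell+O(1)$. For $k=1$ we use (16) and $1-t^2/t'^2\ge\varepsilon/2$. In both cases $L_{k,n}\le\ell(1+C\varepsilon^2+o(1))$. Since $n\ell\to\Sigma-\sigma_1^2\delta\varepsilon/2$, we get $\liminf nR_n<0$ for small $\varepsilon$. ∎

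*Proof of Theorem 3(b).* Since the arm is asymmetric, $c(\lambda)\ne0$ in (9) for some $\lambda$. Let $U_t$, $\Phi$ and $(U,Z)$ be as defined there, and fix $M$ and $J$.

Put $t_j=\lfloor n^{j/(J+1)}\rfloor$ for $1\le j\le J$. The first $t_{j-1}$ samples contribute $o(1)$ in $L^2$ to $\Delta_{t_j}(\Phi)$ and to $Z_{t_j}$. So the pairs $(U_{t_j},Z_{t_j})$ converge jointly to independent copies of $(U,Z)$.

Stop arm $k$ at the first $t_j$ with $U_{t_j}>M$, or at $t_J$ if there is none. Share the other pulls equally among the other arms. As $n\to\infty$ and then $J\to\infty$, the law of $Z_{k,n}$ tends to that of $Z$ given $U>M$. As $M\to\infty$, this law escapes every bounded set. Letting $J$ and $M$ grow slowly enough with $n$ gives the claim. ∎

## Appendix D. The Conditional Law under Finite Fisher Information

Throughout this appendix $I<\infty$. Then $f$ is bounded and uniformly continuous, $\mathbb E\psi(X)=0$ and $\mathbb E[X\psi(X)]=1$. Let $O$ be the open symmetric set $\{x:f(x)f(-x)>0\}$.

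### D.1 Perturbations That Preserve the Empirical Variances

**Lemma 6.** *Let $\ell\in L^2(\nu)$ satisfy $\mathbb E[\ell(X)\mid|X|]=0$. Let $w$ vanish on $[0,\varepsilon]$ and be uniformly continuous on $(\varepsilon,1]$, where $\varepsilon>0$. Let*
$$d(u)=d(0)+\mathbb E[X\ell(X)]\int_0^u\frac{w(r)}r\,dr,$$
*with $d(0)$ arbitrary. Then $\Phi(u,x)=d(u)\psi(x)+w(u)\ell(x)$ is hidden.*

*Proof.* The condition on $\ell$ says that $\ell f$ is odd. So $\ell f$ vanishes outside $O$, and

$$\mathbb E\ell(X)^2=\frac12\int_O(\ell f)^2(x)\Big(\frac1{f(x)}+\frac1{f(-x)}\Big)dx .$$

The weight is even and continuous on $O$. By approximation, we may therefore assume that $\ell$ is continuous with compact support in $O$.

**Step 1. Flipping a few signs.** Put $w_s=w(s/t)/\sqrt t$, $d_s=d(s/t)/\sqrt t$ and $\pi_s(y)=\max(0,-w_s\ell(y))$. Then $\pi_s=O(t^{-1/2})$. Since $\ell f$ is odd,

$$\pi_s(-y)f(-y)-\pi_s(y)f(y)=w_s\ell(y)f(y).\tag{17}$$

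We build a second sample, whose running means are denoted by $m_s'$. Let $X_1'=X_1+d(0)/\sqrt t$. For $2\le s\le t$, let $Y_s'=-Y_s$ with probability $\pi_s(Y_s)$ and $Y_s'=Y_s$ otherwise, and set $X_s'=m_{s-1}'+Y_s'$. Since $|Y_s'|=|Y_s|$, the two samples have the same empirical variances at all times.

Their means differ by

$$\delta_s=m_s'-m_s=\frac{d(0)}{\sqrt t}+\sum_{\varepsilon t<i\le s}\frac{Y_i'-Y_i}i .$$

By (17), given the past, $Y_i'-Y_i$ has mean $w_i\mathbb E[X\ell(X)]+O(t^{-1/2}|m_{i-1}|)$ and second moment $O(t^{-1/2})$. So the martingale part of $\delta_t$ has variance $O(t^{-3/2})$. Doob's inequality and a Riemann sum give

$$\max_{2\le s\le t}|\delta_{s-1}-d_s|=o_P(t^{-1/2}).\tag{18}$$

**Step 2. The second sample is nearly independent.** For large $t$, the function

$$q_s(x)=f(x-d_s)+w_s\ell(x)f(x)$$

is a probability density. For $s\le\varepsilon t$, it is exactly the conditional density of $X_s'$ given the past. For $s>\varepsilon t$, that conditional density is

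$$f(x-\delta_{s-1})+\pi_s(-y)f(-y+m_{s-1})-\pi_s(y)f(y+m_{s-1}),\qquad y=x-m_{s-1}'.$$

With probability tending to one, $m_{s-1}$ and $m_{s-1}'$ are uniformly $o(1)$ in this range. The last two terms then vanish outside a fixed compact subset of $O$, and by (17) they equal $w_s\ell(x)f(x)+o(t^{-1/2})$ uniformly. On that compact set both densities are bounded below. Outside it, they are translates of $f$. Since $f'$ and $(\sqrt f)'$ lie in $L^2$, their Hellinger distance is at most $C|\delta_{s-1}-d_s|+o(t^{-1/2})$.

By (18), the sum of the squared distances tends to zero in probability. Apply Lemma 2 to the pairs formed by $X_s'$ and its flip indicator. In the comparison law, $X_s'$ is drawn from $q_s$, and the indicator keeps its conditional law given $X_s'$ and the past. We conclude that the law of $(X_1',\dots,X_t')$ is within $o(1)$ of $Q_t=\bigotimes_sq_s$ in total variation. As the two samples have the same empirical variances,

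$$\sup_{B\in\mathcal F_t}|Q_t(B)-\mathbb P(B)|\to0.\tag{19}$$

**Step 3. Independence of the score.** Uniformly in $s$,

$$\big\|\sqrt{q_s}-\sqrt f-\tfrac12(d_s\psi+w_s\ell)\sqrt f\big\|_2=o(t^{-1/2}).$$

The standard expansion of a likelihood ratio under differentiability in quadratic mean gives, under $\mathbb P$,

$$\prod_{s\le t}\frac{q_s(X_s)}{f(X_s)}=\exp\Big(\Delta_t(\Phi)-\tfrac12\|\Phi\|^2+o_P(1)\Big).$$

This is the argument of [20, Theorem 7.2], with bounded local parameters that vary with $s$. The limit has mean one. So these ratios are UI, and the singular part of $Q_t$ has vanishing mass.

All of the above also applies to $\lambda\Phi$, for every real $\lambda$. Take $B_t\in\mathcal F_t$ with $\inf_t\mathbb P(B_t)>0$, and let $\Delta$ be any subsequential limit in law of $\Delta_t(\Phi)$ given $B_t$. By (19), $\mathbb E\exp(\lambda\Delta-\lambda^2\|\Phi\|^2/2)=1$ for all $\lambda$. Hence $\Delta\sim\mathcal N(0,\|\Phi\|^2)$. ∎

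### D.2 Proof of Theorem 4

**Step 1. The equation.** The left side of (3) is a convex, non-constant polynomial in $v$ of degree at most two. It is at most $1$ at $v=0$ and at least $1$ at $v=1$. At $v=1/I\le1$ it is at most $1/I+\mathbb E(X-\psi(X)/I)^2=1$. So there is a solution in $[1/I,1]$. Two distinct positive solutions would force the value at $0$ to exceed $1$, so the positive solution is unique.

Define the even function $g$, the function $\ell$ and the number $\gamma$ by

$$g(X)=\mathbb E\big[X-v\psi(X)\,\big|\,|X|\big],\qquad\ell(x)=x-v\psi(x)-g(x),\qquad\gamma=-\mathbb E[g(X)\psi(X)].$$

Equation (3) says that $\mathbb Eg^2=1-v$. Since $\mathbb E[(X-v\psi)g]=\mathbb Eg^2$, we obtain

$$\mathbb E[Xg]=1-v-v\gamma,\qquad\mathbb E[X\ell]=v\gamma,\qquad\mathbb E(X-g)^2=v(1+2\gamma).\tag{20}$$

The last quantity is positive because $\mathbb Eg^2<1$. Hence $\gamma>-1/2$.

**Step 2. Splitting the empirical mean.** Write $x=\Phi_1(u,x)+\Phi_2(u,x)$, where

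$$\Phi_1=u^\gamma g(x)+(1-u^\gamma)x,\qquad\Phi_2=u^\gamma\big(x-g(x)\big)=u^\gamma\big(v\psi(x)+\ell(x)\big).$$

In Lemma 4, integration by parts gives $\beta=\mathbb E[g\psi]$. With this formula for $\beta$, the lemma extends by density to all centered even functions in $L^2(\nu)$. For our $g$ we have $\beta=-\gamma$, and the choice $w(u)=u^\gamma$ shows that $\Phi_1$ is visible.

In Lemma 6, take $w(u)=u^\gamma\mathbb I\{u>\varepsilon\}$ and $d(0)=v\varepsilon^\gamma$. By (20), $d(u)=v\max(u,\varepsilon)^\gamma$. Letting $\varepsilon\to0$ and using $\gamma>-1/2$ shows that $\Phi_2$ is hidden.

By (20), $\|\Phi_2\|^2=\langle x,\Phi_2\rangle=v$, and so $\|\Phi_1\|^2=1-v$. Uniform integrability gives $\mathbb E[\Delta_t(\Phi_2)\mid\mathcal F_t]\to0$ in $L^2$. Therefore, in $L^2$,

$$\sqrt t\,b_t=\Delta_t(\Phi_1)+o(1),\qquad Z_t-\sqrt t\,b_t=\Delta_t(\Phi_2)+o(1).$$

This proves both limits, and it also gives

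$$\mathbb E\big|V_t-v-tb_t^2\big|\to0.\tag{21}$$

If $\nu$ is symmetric, then $x$ and $\psi$ are odd, so $g=0$ and $v=1$. Conversely, if $v=1$, then $\Phi_1=0$. Statement (b) of Theorem 1 then holds, so $\nu$ is symmetric. ∎

### D.3 Proof of Corollary 1

*(a)* Fix a normalized arm and $\eta\in(0,1)$. Round its number of pulls $T\in[cn,n]$ up to the next multiple $T'$ of $\lceil\eta n\rceil$, which is again a stopping time. Wald's second identity gives $\mathbb ES_T^2\le n$ and $\mathbb E(S_{T'}-S_T)^2\le\lceil\eta n\rceil$. Hence $\|m_T-m_{T'}\|_2\le C\sqrt{\eta/n}$ for large $n$.

Since $T'$ takes at most $1/\eta+1$ values, (21) gives

$$\mathbb Em_{T'}^2=\mathbb E[V_{T'}/T']\ge v\,\mathbb E[1/T']-o(1/n).$$

Let $\eta\to0$, undo the normalization, and apply Jensen's inequality. We get $L_{k,n}\ge v_k/\mathbb ET_{k,n}-o(1/n)$. The claim follows from $\sum_k\mathbb ET_{k,n}=n$.

*(b)* Normalize the arm. The choice $T=t$ shows that $t\bar L(t)\ge1$. If $v\ge1/2$, then (21) gives $\mathbb E(1-2V_s)^+\to0$. The first equality of Lemma 1 then gives $t\bar L(t)\le1+o(1)$.

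If $v<1/2$, let $\eta=(1/2-v)/2$ and $B_t=\{V_t\le1/2-\eta\}$. By (21) and the normal limit of $\sqrt t\,b_t$, we have $\liminf\mathbb P(B_t)>0$. The rule $T=t+\lfloor\eta t\rfloor\mathbb I_{B_t}$ satisfies

$$t\,\mathbb Em_T^2-1=\frac{\eta}{(1+\eta)^2}\,\mathbb E\big[(1-(2+\eta)V_t)\mathbb I_{B_t}\big]+o(1)\ge\frac{\eta^2\,\mathbb P(B_t)}{(1+\eta)^2}+o(1).$$

Hence $\liminf t\bar L(t)>1$. ∎
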